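\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}_{ad}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{\bf Quenching Time Optimal Control for Some Parabolic Systems, and a Sharp Threshold for the Transversality Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We minimize the quenching time of systems $y_t-\Delta y=f(y)+B(t)u(t)$ on a bounded smooth domain of $\R^n$; ordinary differential equations in $\R^d$ are the case $n=0$. The field $f$ has a singularity of order $p>0$, and the controls act in $L^q$, $q>\max\{1,n/2\}$. Suppose that, shortly before the optimal time $t^*$, the states of all controls near a given optimal control lie in a bounded set satisfying a cone condition and, if $n\ge1$, a concavity condition. We prove that this control obeys Pontryagin's maximum principle, and that the adjoint state vanishes at $t^*$ if $q\ge n(p+1)/(2p)$. No quenching rate is assumed. The hypotheses always hold for the scalar field $(1-y)^{-p}$. For bounded controls and data in either quadrant where $(1-y_1)(1-y_2)>0$, they hold for the field $(1/(1-y_2),1/(1-y_1))$, which Lin left open for $n=0$. The threshold is sharp. For smaller $q$, the scalar equation controlled on the whole domain from a ball of $L^q$ has optimal states that quench at a single point, at the rate $(t^*-t)^{1-n/(2q)}$, and the adjoint state tends to a nonzero Dirac mass.

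{\bf Key Words.} quenching time, optimal control, semilinear parabolic systems, maximum principle, transversality condition

{\bf AMS subject classifications.} 49K20, 49J20, 49K15, 35K58

\section{Introduction}

We begin with the notation and the problem. The Euclidean norm and inner product are $|\cdot|$ and $\la\cdot,\cdot\ra$, the operator norm of a matrix is $\|\cdot\|$, and the norm of $L^r(\Omega)$ is $\|\cdot\|_r$. For $n\ge1$, $\Omega\subset\R^n$ is a bounded connected open set with smooth boundary. We also allow $n=0$; then $\Omega$ is a point of measure one and $\Delta=0$.

Let $D\subset\R^d$ be open, let $f\in C^1(D;\R^d)$, and write $f'$ for its Jacobian matrix. Consider
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_t-\Delta y=f(y)+B(t)u(t),& t>0,\ x\in\Omega,\\
y(0)=y^0.&
\end{array}\right.
\end{equation}
If $n\ge1$, we impose either the Neumann condition $\partial_\nu y=0$ or the Dirichlet condition $y=y^b$, with a constant $y^b\in D$. The datum $y^0:\overline\Omega\to D$ is continuous, and equals $y^b$ on $\partial\Omega$ in the Dirichlet case. Linearized and adjoint equations carry the corresponding homogeneous boundary condition. We write $X$ for $C(\overline\Omega;\R^d)$ or, in the Dirichlet case, for its subspace of functions vanishing on $\partial\Omega$.

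Let $U$ be a nonempty closed bounded convex subset of a separable reflexive Banach space $E$, and set
$$\U=\{u:[0,+\infty)\to U;\ u\mbox{ is measurable}\}.$$
The linear operators $B(t):E\to L^1(\Omega;\R^d)$ are strongly measurable in $t$ and uniformly bounded. We assume that
\begin{equation}\label{q}
\sup_{t\ge0,\ v\in U}\|B(t)v\|_q<+\infty\quad\mbox{for some }q\mbox{ with }\max\{1,n/2\}<q<+\infty .
\end{equation}
We say that the controls are {\it bounded by $K_0>0$} if $\|B(t)v\|_\infty\le K_0$ for all $t$ and all $v\in U$. Then (\ref{q}) holds for every $q$. For $n=0$ the controls are always bounded.

Each $u\in\U$ gives a unique continuous mild solution $y(\cdot\,;u)$ with values in $D$, on a maximal interval $[0,T(u))$. The problem is
$$(P)\qquad \min_{u\in\U}T(u).$$
{\it Throughout, we assume that $t^*=\inf_{u\in\U}T(u)$ is finite.} For an optimal control $u^*$ we write $y^*=y(\cdot\,;u^*)$. Under the hypotheses below, $y^*$ stays bounded and approaches the singular set of $f$, so $t^*$ is a quenching time.

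A {\it proper cone} $K\subset\R^d$ is a closed convex cone with nonempty interior that contains no line. Its dual is $K^*=\{\xi;\ \la w,\xi\ra\ge0\mbox{ for all }w\in K\}$. Let $p>0$. A bounded set $\Sigma\subset D$ {\it satisfies $(H_p)$} if there are a $C^1$ function $h$ on a neighborhood of $\Sigma$, a proper cone $K$, a unit vector $k\in{\rm int}\,K$ and constants $L,c_0,r_0>0$ with the following properties.
\begin{itemize}
\item[(H1)] For each $r>0$, the set $\{y\in\Sigma;\ h(y)\ge r\}$ has compact closure in $D$. On $\Sigma$,
$$0<h\le L,\quad c_0\le|\nabla h|\le L,\quad -\nabla h\in K^*,\quad |f|\le Lh^{-p},\quad \|f'\|\le Lh^{-p-1}.$$
\item[(H2)] If $y\in\Sigma$, $h(y)\le r_0$ and $\xi\in K^*$, then
$$\la f'(y)w,\xi\ra\ge c_0h(y)^{-p-1}|w||\xi|$$
for $w=k$ and for every $w\in K$ with $\la w,\xi\ra=0$.
\item[(H3)] If $n\ge1$, then $h$ is of class $C^2$ and $D^2h\le0$ on $\Sigma$.
\end{itemize}
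The function $h$ measures the distance to the singular set. Condition (H2) is imposed only near that set, so (\ref{sys}) need not have a comparison principle. An optimal control $u^*$ is {\it confined to $\Sigma$} if there are $s_0\in(0,t^*)$ and $\varepsilon_0>0$ such that
$$y(t,x;u)\in\Sigma\quad\mbox{for }s_0\le t<t^*,\ x\in\overline\Omega,\ u\in\U,\ \|u-u^*\|_{L^2(0,t^*;E)}\le\varepsilon_0 .$$
Finally, put
$$q_c=\frac{n(p+1)}{2p},\qquad \alpha=\min\Big\{\frac1{p+1},\,1-\frac n{2q}\Big\}.$$
Thus $\alpha=1/(p+1)$ exactly when $q\ge q_c$.

We prove four theorems.

\begin{theorem}\label{T1}
Problem $(P)$ has an optimal control, and $t^*>0$.
\end{theorem}

\begin{theorem}\label{T2}
Let $u^*$ be an optimal control that is confined to a set satisfying $(H_p)$. Then there is $\psi\in C([0,t^*);X)$, bounded in $L^1(\Omega)$ and with $\psi(t)\ne0$ for all $t$ near $t^*$, such that
\begin{equation}\label{adj}
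-\psi_t-\Delta\psi=f'(y^*)^T\psi\quad\mbox{in }(0,t^*)\times\Omega
\end{equation}
and
\begin{equation}\label{max}
\int_\Omega\la\psi(t),B(t)u^*(t)\ra dx=\max_{v\in U}\int_\Omega\la\psi(t),B(t)v\ra dx\quad\mbox{for a.e. }t\in(0,t^*).
\end{equation}
The right side of (\ref{adj}) belongs to $L^1((0,t^*)\times\Omega)$, and for $t$ near $t^*$,
\begin{equation}\label{conc}
\int_\Omega h(y^*(t))|\psi(t)|dx\le C(t^*-t)^\alpha\|\psi(t)\|_1 .
\end{equation}
If $q\ge q_c$, in particular if $n=0$ or the controls are bounded, then the transversality condition $\psi(t^*)=0$ holds in the form
\begin{equation}\label{trans}
\|\psi(t)\|_1\le C(t^*-t)^\theta\quad\mbox{for some }\theta>0.
\end{equation}
\end{theorem}

The next theorem verifies the hypotheses. It includes the three planar fields of Lin \cite{Lin}, each considered on the set $D$ where it is defined:
$$f^{(1)}=\Big(\frac{y_2}{1-y_1},\,y_1+y_2\Big)^T,\qquad f^{(2)}=\frac{y}{1-|y|},\qquad f^{(3)}=\Big(\frac1{1-y_2},\,\frac1{1-y_1}\Big)^T.$$

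\begin{theorem}\label{T3}
In each of the following cases, every optimal control $u^*$ is confined to a set satisfying $(H_p)$, so Theorem \ref{T2} applies to it.
\begin{itemize}
\item[(i)] $n\ge0$, $d=1$, $D=(-\infty,1)$ and $f(y)=(1-y)^{-p}$. In this case $\psi>0$ in $[0,t^*)\times\Omega$.
\item[(ii)] $n=0$, $d\ge1$, and $y^*(t)$ has, as $t\to t^*$, a limit point $\bar y$ near which $D=\{h>0\}$ and $f=h^{-p}g$. Here $h$ and $g$ are $C^1$ on a neighborhood of $\bar y$, $h(\bar y)=0$ and $\la g(\bar y),\nabla h(\bar y)\ra<0$.
\end{itemize}
In the remaining cases $n\ge0$, $p=1$, and the controls are bounded by $K_0$.
\begin{itemize}
\item[(iii)] $f=f^{(1)}$, $0<|1-y_1^0|\le1/(2K_0)$ and $y_2^0\ge a_0$ on $\overline\Omega$, where $a_0=K_0+1/K_0-1$ if $y_1^0<1$, and $a_0=K_0+1$ if $y_1^0>1$.
\item[(iv)] $f=f^{(2)}$, and either $n=0$ and $|y^0|\ne1$, or $n\ge1$ and $|y^0|<1$, $y_1^0>K_0t^*$, $y_2^0>K_0t^*$ on $\overline\Omega$.
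\item[(v)] $f=f^{(3)}$ and $(1-y_1^0)(1-y_2^0)>0$ on $\overline\Omega$.
\end{itemize}
\end{theorem}

The last theorem shows that $q_c$ is the exact threshold. Write $q'=q/(q-1)$.

\begin{theorem}\label{T4}
In case (i) of Theorem \ref{T3}, let $n\ge1$, and let $y^b=0$ if the boundary condition is of Dirichlet type. Let $E=L^q(\Omega)$, let $B(t)$ be the identity, and let $U=\{v;\ \|v\|_q\le\rho_0\}$ with $\rho_0>0$. Let $u^*$ be any optimal control and $\psi$ the function given by Theorem \ref{T2}. Then
\begin{equation}\label{bang}
u^*(t)=\rho_0\big(\psi(t)/\|\psi(t)\|_{q'}\big)^{q'-1}\quad\mbox{for a.e. }t\in(0,t^*),
\end{equation}
and $\|\psi(t)\|_1\to0$ as $t\to t^*$ if and only if $q\ge q_c$.

If $q<q_c$, so that $\alpha=1-n/(2q)$, then $y^*$ extends continuously to $[0,t^*]\times\overline\Omega$. There are $x_0\in\overline\Omega$ and $c,C,\kappa>0$ such that, for $0\le t\le t^*$ and $x\in\overline\Omega$,
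\begin{equation}\label{rate}
1-y^*(t,x)\ge c\,(t^*-t+|x-x_0|^2)^\alpha,\qquad \min_{\overline\Omega}\,(1-y^*(t))\le C(t^*-t)^\alpha,
\end{equation}
and $\psi(t)\to\kappa\delta_{x_0}$ weakly star in the measures on $\overline\Omega$. Moreover, no nontrivial solution of (\ref{adj}) tends to zero in $L^1(\Omega)$ as $t\to t^*$.
\end{theorem}

For example, take $p=1$ and $q=2$ in Theorem \ref{T4}. The adjoint state vanishes at $t^*$ when $n=1,2$, and tends to a Dirac mass when $n=3$.

The study of quenching goes back to Kawarada \cite{Kaw}, who considered $y_t=y_{xx}+1/(1-y)$. Lin \cite{Lin} posed Problem $(P)$ for $n=0$ and the fields $f^{(i)}$, with data close to the singular set. She proved existence for all three fields, and the maximum principle with $\psi(t^*)=0$ for $f^{(1)}$ and $f^{(2)}$. The arXiv version of \cite{Lin} leaves $f^{(3)}$ open, and asks for extensions to general fields in $\R^d$ and to parabolic equations. Theorems \ref{T2} and \ref{T3} contain both of her maximum principles, settle the case of $f^{(3)}$ on a larger set of data, and give extensions of both kinds.

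Lou, Wen and Xu \cite{LWX} treated general singular systems in finite dimensions. They obtained the maximum principle for at least one optimal relaxed control, and a transversality condition under further assumptions. They also used an auxiliary system to reach a prescribed optimal control in special cases. Lou and Wang \cite{LW1,LW2} treated every optimal control for blowup problems with a radial leading term, through a monotonicity property, and for autonomous systems, through time translation. See also \cite{BL,LinWang} on blowup times. All these works concern ordinary differential equations. We know of no earlier maximum principle for the quenching time of a parabolic equation, and of no earlier result like Theorem \ref{T4}. Theorem \ref{T1} is routine and follows the arguments of \cite{Lin,LWX}. Our results have limits: all components diffuse at the same rate, and with diffusion we treat $f^{(2)}$ only in a sector inside the disc.

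As in \cite{LinWang,Lin}, we penalize the distance to the singular set at a time just before $t^*$ and pass to the limit in the adjoint states. In \cite{Lin} this limit rests on a quenching rate and on an exact cancellation in Gronwall's inequality. We use a different argument. First, a moving cone reduces the adjoint system to a scalar equation. This step uses cross-positive matrices \cite{SV} and invariant convex sets \cite{Wei}, and is related in spirit to the monotonicity in \cite{LW1}. Next, we integrate the equation for $h(y)$ against the scalar adjoint state, as in the adjoint method of Evans \cite{Ev}. This shows that the adjoint state concentrates where $h(y)$ is small, which yields both nontriviality and decay. Theorem \ref{T4} comes from a further observation: one control cannot be nearly optimal for two different points of space-time.

Section 2 contains the estimates for the adjoint equation. Sections 3, 4, 5 and 6 prove Theorems \ref{T1}, \ref{T2}, \ref{T3} and \ref{T4}, respectively.

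\section{Preliminary Lemmas}

We use the following standard facts of linear parabolic theory; see \cite{Dav,LSU,QS}. They are trivial for $n=0$. The heat semigroup $S(t)$ has a symmetric kernel $\Gamma$ with
\begin{equation}\label{gauss}
0\le\Gamma(t,x,\xi)\le Ct^{-n/2}e^{-c|x-\xi|^2/t}\quad(0<t\le1),\qquad \int_\Omega\Gamma(t,x,\xi)d\xi\le1 .
\end{equation}
For $F$ in a bounded subset of $L^\infty(0,T;L^q)$, the functions $\int_0^tS(t-r)F(r)dr$ are bounded by $Ct^{1-n/(2q)}$ and form a relatively compact subset of $C([0,T];X)$. If $z_t-\Delta z=Az$ with a bounded matrix $A(t,x)$, then
\begin{equation}\label{dom}
|z(t)|\le\exp\Big(\int_s^t\|A(r)\|_\infty dr\Big)S(t-s)|z(s)|\qquad(s<t).
\end{equation}
If $z$ and $\phi$ are bounded mild solutions of $z_t-\Delta z=F$ and $-\phi_t-\Delta\phi=\widetilde F$, with $F,\widetilde F\in L^q$, then
\begin{equation}\label{dual}
\int_\Omega\la z(\tau),\phi(\tau)\ra-\int_\Omega\la z(t),\phi(t)\ra=\int_t^\tau\!\!\int_\Omega\big(\la F,\phi\ra-\la z,\widetilde F\ra\big).
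\end{equation}
By maximal regularity, $y=y(\cdot\,;u)$ belongs to $W^{2,1}_q((s,\tau)\times\Omega)$ for $0<s<\tau<T(u)$. Since $y$ is bounded there, the Gagliardo--Nirenberg inequality gives $\nabla y\in L^{2q}$. Hence, for $\Phi\in C^2$ and $b(t)=B(t)u(t)$, we have $\Phi(y)\in W^{2,1}_q$ and
\begin{equation}\label{chain}
(\partial_t-\Delta)\Phi(y)=\la\nabla\Phi(y),f(y)+b\ra-\sum_{i=1}^n\la D^2\Phi(y)\partial_iy,\partial_iy\ra .
\end{equation}
For $n=0$ it suffices that $\Phi\in C^1$.

\subsection{Dependence on the control}

\begin{lemma}\label{L1}
Let $u_j,u\in\U$ and $T<T(u)$, and suppose that $u_j\rightharpoonup u$ weakly in $L^2(0,T;E)$. Then $T(u_j)>T$ for large $j$, and $y(\cdot\,;u_j)\to y(\cdot\,;u)$ uniformly on $[0,T]\times\overline\Omega$.
\end{lemma}

{\bf Proof.} Put $z_j(t)=\int_0^tS(t-r)B(r)(u_j-u)(r)dr$, and fix $(t,x)$ and $\varepsilon>0$. The part of the integral over $r<t-\varepsilon$ tends to zero by weak convergence. The rest is at most $C\varepsilon^{1-n/(2q)}$. So $z_j\to0$ pointwise, and by compactness uniformly.

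The field $f$ is Lipschitz on a compact neighborhood, contained in $D$, of the range of $y(\cdot\,;u)$ on $[0,T]$. As long as $y(\cdot\,;u_j)$ stays in this neighborhood, Gronwall's inequality gives $|y(\cdot\,;u_j)-y(\cdot\,;u)|\le C\sup|z_j|$. For large $j$ it therefore stays there up to time $T$, and both assertions follow.\ \ \ \#

\subsection{Reduction to a scalar adjoint equation}

In the rest of this section $\Sigma$ satisfies $(H_p)$. Constants depend only on the data of $(P)$ and $(H_p)$, and we write $h$ for $h(y(t,x))$.

\begin{lemma}\label{L2}
There are $\delta,\lambda,c,C>0$ with the following property. Let $0<\tau-s\le\delta$, and let $y:[s,\tau]\times\overline\Omega\to\Sigma$ be continuous. Let $\psi\in C([s,\tau];X)$ solve $-\psi_t-\Delta\psi=f'(y)^T\psi$, with $\psi(\tau,x)\in K^*$ for all $x$. Then $m=e^{\lambda(\tau-t)}\la\psi,k\ra$ satisfies, for some measurable function $V$,
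\begin{equation}\label{scal}
c|\psi|\le m\le C|\psi|,\qquad -m_t-\Delta m=Vm,\qquad ch^{-p-1}\le V\le Ch^{-p-1}.
\end{equation}
\end{lemma}

{\bf Proof.} {\it Step 1. A change of unknown.}
Choose a unit vector $\ell\in{\rm int}\,K^*$ and $\beta\in(0,1]$ such that $\la k,\xi\ra\ge\beta|\xi|$ on $K^*$ and $\la\ell,w\ra\ge\beta|w|$ on $K$. Put
$$A=f'(y),\quad L_1=Lr_0^{-p-1},\quad \gamma=4L_1/\beta^2,\quad Q\xi=\la k,\xi\ra\ell,\quad R(t)=e^{\gamma(\tau-t)Q}.$$
Let $\varepsilon=\min\{\beta/2,c_0/(3L)\}$, and take $\delta\le1$ so small that $\|R(t)^{\pm1}-I\|\le\varepsilon$ on $[s,\tau]$. The function $\phi=R\psi$ solves
$$-\phi_t-\Delta\phi=\widetilde A\phi,\qquad \widetilde A=\gamma Q+RA^TR^{-1},\qquad \phi(\tau)=\psi(\tau).$$
We have $\|RA^TR^{-1}-A^T\|\le3\varepsilon\|A\|$ and $\|RA^TR^{-1}\|\le4\|A\|$. We claim that
\begin{equation}\label{cross}
\la\widetilde A\xi,w\ra\ge0\quad\mbox{if }\xi\in K^*,\ w\in K,\ \la w,\xi\ra=0.
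\end{equation}
Indeed, $\la Q\xi,w\ra\ge\beta^2|\xi||w|$. Where $h>r_0$ we have $\|A\|\le L_1$, so the left side of (\ref{cross}) is at least $(\gamma\beta^2-4L_1)|\xi||w|=0$. Where $h\le r_0$, it is at least $(c_0-3\varepsilon L)h^{-p-1}|\xi||w|\ge0$ by (H2).

{\it Step 2. The function $\phi$ takes values in $K^*$.}
The function $\pi=\frac12{\rm dist}(\cdot,K^*)^2$ is convex, with a Lipschitz gradient that vanishes at $0$. Let $\xi$ be the projection of $\phi$ onto $K^*$. Then $\phi=\xi-w$ with $w\in K$ and $\la w,\xi\ra=0$, and $\nabla\pi(\phi)=-w$. Test the equation with $\nabla\pi(\phi)$. Convexity and (\ref{cross}) give
$$-\frac d{dt}\int_\Omega\pi(\phi)\le\int_\Omega\la-w,\widetilde A(\xi-w)\ra\le2\sup\|\widetilde A\|\int_\Omega\pi(\phi).$$
The supremum is finite, since $y$ has compact range. As $\pi(\phi(\tau))=0$, we get $\pi(\phi)\equiv0$.

{\it Step 3. Proof of (\ref{scal}).}
We have $|\psi-\phi|\le\varepsilon|\phi|$ and $|\psi|\le2|\phi|$. Hence
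$$\la\psi,k\ra\ge(\beta-\varepsilon)|\phi|\ge\beta|\psi|/4.$$
Where $h\le r_0$, (H2) with $w=k$ gives
$$\la Ak,\psi\ra\ge(c_0-\varepsilon L)h^{-p-1}|\phi|\ge\tfrac13c_0h^{-p-1}|\psi|.$$
Put $\lambda=1+4L_1/\beta$. Let $V=\lambda+\la Ak,\psi\ra/\la\psi,k\ra$ where $\psi\ne0$, and $V=h^{-p-1}$ elsewhere. Then $m$ solves the stated equation. Where $\psi\ne0$, we have $V\ge\frac13c_0h^{-p-1}$ if $h\le r_0$, and $V\ge1\ge r_0^{p+1}h^{-p-1}$ if $h>r_0$. The upper bound for $V$ follows from $\|A\|\le Lh^{-p-1}$ and $h\le L$.\ \ \ \#

\subsection{Concentration and decay of the adjoint state}

\begin{lemma}\label{L3}
There are $\delta,\theta,C>0$ with the following property. Let $u\in\U$, $0<s<\tau<T(u)$ and $\tau-s\le\delta$, and suppose that $y=y(\cdot\,;u)$ takes values in $\Sigma$ on $[s,\tau]\times\overline\Omega$. Let $\psi$ be as in Lemma \ref{L2}, and suppose that
$$\int_\Omega h(y(\tau))|\psi(\tau)|\le\sigma\|\psi(\tau)\|_1\quad\mbox{with }0<\sigma\le\delta .$$
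Then, for $s\le t\le\tau$,
\begin{align}
&\sup_{t\le r\le\tau}\|\psi(r)\|_1+\int_t^\tau\!\!\int_\Omega h^{-p-1}|\psi|\le C\|\psi(t)\|_1,\label{e1}\\
&\int_\Omega h(y(t))|\psi(t)|\le C\big(\sigma+(\tau-t)^\alpha\big)\|\psi(t)\|_1.\label{e2}
\end{align}
If $q\ge q_c$, then also
\begin{equation}\label{e3}
\|\psi(t)\|_1\le C\Big(\frac{\sigma^{p+1}+\tau-t}{\sigma^{p+1}+\tau-s}\Big)^{\theta}\|\psi(s)\|_1 .
\end{equation}
\end{lemma}

{\bf Proof.} We may assume that $\psi(\tau)\ne0$. With $m$ and $V$ from Lemma \ref{L2}, put
$$M(t)=\int_\Omega m(t),\qquad N(t)=M(\tau)+\int_t^\tau\!\!\int_\Omega Vm,\qquad \eta(t)=\sigma+(\tau-t)^\alpha .$$
The function $N$ is positive and nonincreasing. Duhamel's formula and (\ref{gauss}) give $M\le N$.

{\it Step 1. The source terms.}
By H\"older's inequality and (\ref{scal}),
\begin{equation}\label{s1}
\int_t^\tau\!\!\int_\Omega h^{-p}m\le\Big(\int_t^\tau\!\!\int_\Omega h^{-p-1}m\Big)^{\frac p{p+1}}\Big(\int_t^\tau M\Big)^{\frac1{p+1}}\le C(\tau-t)^{\frac1{p+1}}N(t).
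\end{equation}
Let $b=Bu$, and let $\zeta$ solve the heat equation on $(t,\tau)$ with source $|b|$ and $\zeta(t)=0$. Then $0\le\zeta\le C(\tau-t)^{1-n/(2q)}$, and (\ref{dual}) gives
\begin{equation}\label{s2}
\int_t^\tau\!\!\int_\Omega|b|m=\int_\Omega\zeta(\tau)m(\tau)+\int_t^\tau\!\!\int_\Omega\zeta Vm\le C(\tau-t)^{1-\frac n{2q}}N(t).
\end{equation}

{\it Step 2. Proof of (\ref{e1}) and (\ref{e2}).}
Let $a=h(y^b)$ in the Dirichlet case, where $y^b\in\Sigma$, and let $a=1$ otherwise. The function $G=a-h(y)$ satisfies the homogeneous boundary condition. By (\ref{chain}), (H1) and (H3),
$$G_t-\Delta G\le L(Lh^{-p}+|b|).$$
Apply (\ref{dual}) to $G$ and $m$, and rearrange:
$$a\big(N(t)-M(t)\big)+\int_\Omega h\,m(t)\le\int_\Omega h\,m(\tau)+\int_t^\tau\!\!\int_\Omega\big(Vh+L^2h^{-p}+L|b|\big)m .$$
The first term on the right is at most $C\sigma M(\tau)$, and $Vh\le Ch^{-p}$. So (\ref{s1}) and (\ref{s2}) give
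\begin{equation}\label{key}
a\big(N(t)-M(t)\big)+\int_\Omega h\,m(t)\le C_1\eta(t)N(t).
\end{equation}
Both terms on the left are nonnegative. Decrease $\delta$ so that $C_1(\delta+\delta^\alpha)\le a/2$. Then
\begin{equation}\label{MN}
N(t)/2\le M(t)\le N(t).
\end{equation}
Since $N$ is nonincreasing, (\ref{e1}) and (\ref{e2}) follow from (\ref{scal}), (\ref{key}) and (\ref{MN}).

{\it Step 3. Proof of (\ref{e3}).}
H\"older's inequality gives
$$M^{p+2}\le\Big(\int_\Omega hm\Big)^{p+1}\int_\Omega h^{-p-1}m.$$
With (\ref{key}) and (\ref{MN}), this yields $-N'=\int_\Omega Vm\ge cN\eta^{-p-1}$ almost everywhere. If $q\ge q_c$, then $\alpha=1/(p+1)$, and so
$$-\frac{N'(t)}{N(t)}\ge\frac{\theta}{\sigma^{p+1}+\tau-t}$$
for some $\theta>0$. Integrate from $s$ to $t$ and use (\ref{MN}).\ \ \ \#

\section{Existence of Optimal Controls}

{\bf Proof of Theorem \ref{T1}.} Choose $u_j\in\U$ with $T(u_j)\to t^*$. A subsequence converges weakly in $L^2(0,t^*+1;E)$ to some $u^*$. This function takes values in $U$, because $U$ is closed and convex. Extend it by a fixed element of $U$.

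If $T(u^*)>t^*$, choose $T$ with $t^*<T<\min\{T(u^*),t^*+1\}$. Lemma \ref{L1} gives $T(u_j)>T$ for large $j$ in the subsequence, a contradiction. So $t^*=T(u^*)$, and this number is positive by local existence.\ \ \ \#

\section{Proof of the Maximum Principle}

{\bf Proof of Theorem \ref{T2}.} Let $\Sigma$, $s_0$ and $\varepsilon_0$ be as in the definition of confinement. We regard controls as elements of $L^2(0,t^*;E)$. All their states exist on $[0,t^*)$, by the definition of $t^*$.

{\it Step 1. The penalized problems.}
The solution $y^*$ cannot be continued to $t^*$, so it does not stay in a compact subset of $D$. By (H1), there are $\tau_j\uparrow t^*$, $\tau_j>s_0$, with $\min_xh(y^*(\tau_j,x))\to0$. Choose $\chi_j\in C_c^\infty(\Omega)$ with $\chi_j\ge0$ and $\int_\Omega\chi_j=1$, concentrated so that
$$\sigma_j:=\int_\Omega\chi_jh(y^*(\tau_j))\to0 .$$
For $n=0$ take $\chi_j=1$. On the weakly compact convex set
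$$\mathcal V=\{u\in\U;\ \|u-u^*\|_{L^2(0,t^*;E)}\le\varepsilon_0\}$$
define
$$J_j(u)=\int_\Omega\chi_jh(y(\tau_j;u))+\sqrt{\sigma_j}\,\|u-u^*\|^2_{L^2(0,t^*;E)} .$$
By Lemma \ref{L1}, $J_j$ is weakly sequentially lower semicontinuous, so it has a minimizer $u_j$. Write $y_j=y(\cdot\,;u_j)$. Since $h>0$ and $J_j(u_j)\le J_j(u^*)=\sigma_j$,
\begin{equation}\label{pen}
\int_\Omega\chi_jh(y_j(\tau_j))\le\sigma_j,\qquad \|u_j-u^*\|^2_{L^2(0,t^*;E)}\le\sqrt{\sigma_j}.
\end{equation}
In particular, $y_j\to y^*$ uniformly on $[0,T]\times\overline\Omega$ for each $T<t^*$.

{\it Step 2. An approximate maximum condition.}
Let $j$ be so large that $\sqrt{\sigma_j}<\varepsilon_0^2$. For $v\in\U$ and small $\varepsilon>0$, the control $u_j+\varepsilon(v-u_j)$ lies in $\mathcal V$. On $[0,\tau_j]$ the state $y_j$ has compact range in $D$. So the state is differentiable at $\varepsilon=0$, uniformly on this interval, and its derivative $z$ solves
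$$z_t-\Delta z=f'(y_j)z+B(v-u_j),\qquad z(0)=0 .$$
Minimality gives
$$0\le\int_\Omega\chi_j\la\nabla h(y_j(\tau_j)),z(\tau_j)\ra+C\sqrt{\sigma_j},$$
with $C$ independent of $j$ and $v$. Let $\phi_j$ solve
$$-\partial_t\phi_j-\Delta\phi_j=f'(y_j)^T\phi_j\ \mbox{ on }(0,\tau_j),\qquad \phi_j(\tau_j)=-\chi_j\nabla h(y_j(\tau_j)).$$
By (\ref{dual}),
\begin{equation}\label{apx}
\int_0^{\tau_j}\!\!\int_\Omega\la\phi_j,B(v-u_j)\ra\le C\sqrt{\sigma_j}\quad\mbox{for all }v\in\U .
\end{equation}

{\it Step 3. Normalization.}
Fix $s\in[s_0,t^*)$ with $t^*-s\le\delta$, where $\delta$ comes from Lemma \ref{L3}. By (H1) and (\ref{pen}), $\phi_j(\tau_j)$ takes values in $K^*$, and
$$\|\phi_j(\tau_j)\|_1\ge c_0,\qquad \int_\Omega h(y_j(\tau_j))|\phi_j(\tau_j)|\le\frac{L\sigma_j}{c_0}\|\phi_j(\tau_j)\|_1 .$$
So for large $j$, Lemma \ref{L3} applies on $[s,\tau_j]$ with $\sigma=L\sigma_j/c_0$. By (\ref{e1}), $\|\phi_j(s)\|_1\ge c>0$. Put $\psi_j=\phi_j/\|\phi_j(s)\|_1$. Then (\ref{apx}) holds for $\psi_j$ with another constant, and
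$$\|\psi_j(s)\|_1=1,\qquad \sup_{s\le t\le\tau_j}\|\psi_j(t)\|_1\le C .$$

{\it Step 4. Passage to the limit.}
Let $s<T<T'<t^*$. The matrices $f'(y_j)$ converge uniformly on $[0,T']\times\overline\Omega$, and $\psi_j(T')$ is bounded in $L^1$. By (\ref{gauss}) and (\ref{dom}), the $\psi_j$ are uniformly bounded on $[0,(T+T')/2]\times\overline\Omega$. Duhamel's formula then shows that they are relatively compact in $C([0,T];X)$.

A diagonal subsequence therefore converges in $C([0,T];X)$, for every $T<t^*$, to a solution $\psi$ of (\ref{adj}) with $\|\psi(s)\|_1=1$. If $\psi(t)=0$ for some $t\in(s,t^*)$, then $\psi(s)=0$ by (\ref{dom}). So $\psi(t)\ne0$ on $[s,t^*)$.

Estimate (\ref{e1}) and Fatou's lemma show that $\psi$ is bounded in $L^1(\Omega)$ and that $f'(y^*)^T\psi$ is integrable. Letting $j\to\infty$ in (\ref{e2}) gives (\ref{conc}). If $q\ge q_c$, then (\ref{e3}) gives (\ref{trans}).

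{\it Step 5. Proof of (\ref{max}).}
Let $v\in\U$ and $T<t^*$. Apply (\ref{apx}), for $\psi_j$, to the control that equals $v$ on $[0,T]$ and $u_j$ afterwards. In the limit,
$$\int_0^T\!\!\int_\Omega\la\psi,B(v-u^*)\ra\le0 .$$
Let $\{v_i\}$ be a countable dense subset of $U$. Take $v=v_i$ on an arbitrary measurable subset of $[0,T]$, and $v=u^*$ elsewhere. It follows that $\int_\Omega\la\psi(t),B(t)(v_i-u^*(t))\ra\le0$ for all $i$ and almost every $t$. This is (\ref{max}).\ \ \ \#

\medskip
When $q\ge q_c$, we may let the terminal time tend to $t^*$ in Duhamel's formula. This gives
$$\psi(t)=\int_t^{t^*}S(r-t)f'(y^*(r))^T\psi(r)dr\quad\mbox{in }L^1(\Omega).$$
For $n=0$ this is the integral equation in \cite{Lin}.

\section{Verification of the Hypotheses}

{\bf Proof of Theorem \ref{T3}.} Let $y$ be the state of any admissible control, considered on $[0,t^*)$, and put $b=Bu$. All bounds below are uniform in the control. We use the weak maximum principle in the following form. Suppose that $z\le0$ initially, that $z\le0$ or $\partial_\nu z=0$ on the boundary, and that $z_t-\Delta z\le Cz$ on $\{z>0\}$. Then $z\le0$.

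{\it Case (i).}
Since $f>0$, Duhamel's formula and (\ref{q}) give $y\ge-R$ for some $R>0$. The set $\Sigma=[-R,1)$ satisfies $(H_p)$ with $h=1-y$, $K=[0,+\infty)$ and $k=1$. The functions $\psi_j$ of Section 4 are nonnegative, hence so is $\psi$. As $\psi(t)\ne0$ near $t^*$, the strong maximum principle gives $\psi>0$.

{\it Case (ii).}
Put $k=g(\bar y)/|g(\bar y)|$, $\ell=-\nabla h(\bar y)$ and
$$K=\{w;\ \la\ell,w\ra\ge\tfrac12\la\ell,k\ra|w|\}.$$
This is a proper cone with $k\in{\rm int}\,K$ and $\ell\in{\rm int}\,K^*$. As $y\to\bar y$ in $D$,
$$h^{p+1}f'=-p\,g\,(\nabla h)^T+hg'\longrightarrow p\,|g(\bar y)|\,k\ell^T .$$
Moreover $\la k\ell^Tw,\xi\ra=\la\ell,w\ra\la k,\xi\ra\ge c|w||\xi|$ on $K\times K^*$. So $\Sigma=\{y\in D;\ |y-\bar y|\le r\}$ satisfies $(H_p)$ for small $r$.

Decrease $r$ so that, while $y(t)\in\Sigma$,
$$-\frac d{dt}h(y)\ge ch(y)^{-p},\qquad \Big|\frac{dy}{dt}\Big|\le Ch(y)^{-p}.$$
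Then $|y(t)-\bar y|+(C/c)h(y(t))$ is nonincreasing while $y(t)\in\Sigma$. Choose $s_0$ such that this quantity is less than $r$ for $y^*(s_0)$. By Lemma \ref{L1}, the same holds at time $s_0$ for all controls close to $u^*$. Their states remain in $\Sigma$ on $[s_0,t^*)$.

{\it Case (iii).}
Let $\epsilon=\pm1$ be the sign of $1-y_1^0$, and put $h=\epsilon(1-y_1)$. As long as $y_2\ge1/2$,
$$h_t-\Delta h\le K_0-\frac1{2h}\le2K_0^2\Big(h-\frac1{2K_0}\Big),$$
so $h\le1/(2K_0)$. This gives $y_1+a_0-K_0\ge0$, and hence $(\partial_t-\Delta)(y_2-a_0)\ge y_2-a_0$. So $y_2\ge a_0\ge1$. By continuity these bounds hold on all of $[0,t^*)$. The linear equation for $y_2$ also gives $y_2\le R$ for some $R$.

Take $\Sigma=\{0<h\le1/(2K_0),\ 1\le y_2\le R\}$, $k=(\epsilon,0)^T$ and $K=K^*=\{w;\ \epsilon w_1\ge|w_2|\}$. Conditions (H1) and (H3) are clear. On $\Sigma$ we have $h^2f'=y_2kk^T+O(h)$, and $\la kk^Tw,\xi\ra\ge|w||\xi|/2$ on $K\times K^*$. This gives (H2) for small $r_0$.

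{\it Case (iv).}
Let $n=0$. Since $|f|\le2$ for $|y|\ge2$, the state $y^*$ is bounded. It therefore has a limit point on the unit circle. With $\epsilon$ the sign of $1-|y^0|$, take the component of $D$ containing $y^0$ as the new $D$. Case (ii) then applies with $h=\epsilon(1-|y|)$ and $g=\epsilon y$.

Let $n\ge1$, and put $\gamma=\min_{i,x}y_i^0(x)>K_0t^*$. The function $z=\gamma-K_0t-y_i$ satisfies $z_t-\Delta z\le z/(1-|y|)$, so $z\le0$. Take
$$\Sigma=\{|y|<1,\ y_1,y_2\ge\gamma-K_0t^*\},\qquad h=1-|y|^2,\qquad K=K^*=[0,+\infty)^2 .$$
On $\Sigma$, every entry of
$$f'(y)=\frac{I}{1-|y|}+\frac{yy^T}{|y|(1-|y|)^2}$$
lies between $ch^{-2}$ and $Ch^{-2}$. So $(H_1)$ holds.

{\it Case (v).}
Let $\epsilon$ be the common sign of $1-y_1^0$ and $1-y_2^0$, and put $h_i=\epsilon(1-y_i)>0$. Then
$$(\partial_t-\Delta)h_1=-\frac1{h_2}-\epsilon b_1,\qquad (\partial_t-\Delta)h_2=-\frac1{h_1}-\epsilon b_2 .$$
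Hence $h_i\le R$ for some $R$. We show that $h_1$ and $h_2$ are comparable. Put $A=4K_0$ and
$$z=e^{Ah_2}-1-\lambda h_1,$$
where $\lambda\ge Ae^{AR}$ is so large that $z\le0$ initially. On $\{z>0\}$ we have $1/h_1>\lambda/(e^{Ah_2}-1)$. By (\ref{chain}) and the inequality $r/(1-e^{-r})\ge1+r/2$ for $r>0$, we get on this set
\begin{align*}
z_t-\Delta z&\le Ae^{Ah_2}\Big(K_0-\frac1{h_1}\Big)+\lambda\Big(\frac1{h_2}+K_0\Big)\\
&\le AK_0e^{AR}+\lambda\Big(\frac1{h_2}+K_0-\frac A{1-e^{-Ah_2}}\Big)\le K_0(Ae^{AR}-\lambda)\le0 .
\end{align*}
So $z\le0$, and $h_2\le(\lambda/A)h_1$. By symmetry there is $\Lambda$ such that $y$ takes values in
$$\Sigma=\{0<h_1,h_2\le R,\ \ \Lambda^{-1}\le h_1/h_2\le\Lambda\}.$$
Take $h=h_1+h_2$, $K=K^*=\epsilon[0,+\infty)^2$ and $k=\epsilon(1,1)^T/\sqrt2$. Conditions (H1) and (H3) hold with $p=1$. For $w,\xi\in K$,
$$\la f'(y)w,\xi\ra=\frac{w_2\xi_1}{h_2^2}+\frac{w_1\xi_2}{h_1^2}\ge\frac{w_2\xi_1+w_1\xi_2}{h^2}.$$
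The last numerator is at least $|\xi|/\sqrt2$ if $w=k$. If $w$ and $\xi$ are nonzero and orthogonal, they lie on different axes, and the numerator equals $|w||\xi|$. This proves (H2).\ \ \ \#

\section{Sharpness of the Threshold}

{\bf Proof of Theorem \ref{T4}.} Formula (\ref{bang}) follows from (\ref{max}), the positivity of $\psi$, and the equality case of H\"older's inequality. For $q\ge q_c$ we already have (\ref{trans}). So assume that $q<q_c$. Then
$$\alpha=1-\frac n{2q},\qquad \alpha(p+1)<1 .$$
Put $H=1-y^*$, $\mu(t)=\min_{\overline\Omega}H(t)$ and $W=f'(y^*)=pH^{-p-1}$.

{\it Step 1. A consequence of optimality.}
For $z=(t,x)$ with $0<t<t^*$, let $P_z(r)=P_z(r,\cdot)$, $r<t$, be the Green function of $\partial_t-\Delta-W$ with pole $z$. Since $W\ge0$,
\begin{equation}\label{green}
\Gamma(t-r,x,\cdot)\le P_z(r)\le\exp\Big(p\int_r^t\mu^{-p-1}\Big)\Gamma(t-r,x,\cdot).
\end{equation}
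Let $v\in\U$. Its state exists on $[0,t]$, because $t<t^*$. By the convexity of $f$,
$$(\partial_t-\Delta-W)\big(y(\cdot\,;v)-y^*\big)\ge v-u^*.$$
Therefore
$$1>y(z;v)\ge y^*(z)+\int_0^t\!\!\int_\Omega P_z(r)\big(v(r)-u^*(r)\big)dr .$$
Put $e_z(r)=P_z(r)/\|P_z(r)\|_{q'}$. Given an interval $I\subset(0,t)$, choose $v=\rho_0e_z^{q'-1}$ on $I$ and $v=u^*$ elsewhere. This gives
\begin{equation}\label{def}
H(z)\ge\int_I\|P_z(r)\|_{q'}\Big(\rho_0-\int_\Omega e_z(r)u^*(r)\Big)dr .
\end{equation}
The factor in parentheses is nonnegative.

{\it Step 2. A two-point estimate.}
We claim that there are $\delta_0\in(0,1]$ and $c_*>0$, depending only on $p,q,\rho_0$ and $\Omega$, with the following property. Suppose that
\begin{equation}\label{boot}
0<s<\tau<t^*,\qquad \tau-s\le\delta_0,\qquad \int_s^\tau\mu^{-p-1}\le1 .
\end{equation}
Let $z=(t,x)$ and $z'=(t',x')$, with $s<t\le t'\le\tau$ and $t'-t\le t-s$. Then
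\begin{equation}\label{two}
H(z)+H(z')\ge c_*\,l^\alpha,\qquad\mbox{where } l=\min\{t'-t+|x-x'|^2,\ t-s\}.
\end{equation}

Since $l\le1$, we may assume that $H(z),H(z')\le1/4$ and $l>0$. By Duhamel's formula, H\"older's inequality and (\ref{boot}),
$$\tfrac34\le y^*(z)\le(S(t-s)1)(x)+\delta_0^{1/(p+1)}+C\rho_0\delta_0^\alpha .$$
For small $\delta_0$ this gives $(S(t-s)1)(x)\ge1/2$. As $S(r)1$ is nonincreasing in $r$,
$$\int_\Omega\Gamma(t-r,x,\xi)d\xi\ge\tfrac12\qquad(s<r<t).$$
By (\ref{gauss}) there is a fixed $R\ge1$ such that the part of this integral over
$$O_r=\{\xi\in\Omega;\ |\xi-x|<R\sqrt{t-r}\}$$
is at least $1/4$. H\"older's inequality, (\ref{gauss}), (\ref{green}) and (\ref{boot}) now give
\begin{equation}\label{norm}
c(t-r)^{-\frac n{2q}}\le\|P_z(r)\|_{L^{q'}(O_r)}\le\|P_z(r)\|_{q'}\le C(t-r)^{-\frac n{2q}} .
\end{equation}
In particular $\|e_z(r)\|_{L^{q'}(O_r)}\ge c_1>0$. The bounds (\ref{norm}) for the full norm also hold for $z'$, with $t'$ in place of $t$.

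Let $I=(t-\varepsilon l,t)$, with $\varepsilon\in(0,1)$ to be chosen, so that $I\subset(s,t)$. For $r\in I$ and $\xi\in O_r$,
$$l\le t'-t+2|x'-\xi|^2+2R^2(t-r)\le2R^2\big(t'-r+|x'-\xi|^2\big).$$
By the Gaussian bound and the lower bound for $\|P_{z'}(r)\|_{q'}$,
$$e_{z'}(r,\xi)\le C(t'-r)^{-\frac n{2q'}}e^{-c|x'-\xi|^2/(t'-r)}\le C\big(t'-r+|x'-\xi|^2\big)^{-\frac n{2q'}}\le Cl^{-\frac n{2q'}} .$$
Hence $\|e_{z'}(r)\|_{L^{q'}(O_r)}\le C\varepsilon^{n/(2q')}$. Fix $\varepsilon$ so that this is at most $c_1/2$. Then $\|e_z(r)-e_{z'}(r)\|_{q'}\ge c_1/2$ on $I$. Since $L^{q'}$ is uniformly convex, $\|e_z(r)+e_{z'}(r)\|_{q'}\le2-c_2$ for some $c_2>0$. Therefore
$$\Big(\rho_0-\int_\Omega e_z(r)u^*(r)\Big)+\Big(\rho_0-\int_\Omega e_{z'}(r)u^*(r)\Big)\ge c_2\rho_0\qquad(r\in I).$$
We have $t'-t\le l$, so $t-r\le t'-r\le2l$ on $I$. By (\ref{norm}), both $\|P_z(r)\|_{q'}$ and $\|P_{z'}(r)\|_{q'}$ are at least $cl^{-n/(2q)}$ there. Adding (\ref{def}) for $z$ and for $z'$ gives
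$$H(z)+H(z')\ge cl^{-n/(2q)}\,c_2\rho_0\,\varepsilon l,$$
which is (\ref{two}).

{\it Step 3. Integrability of $\mu^{-p-1}$.}
Assume (\ref{boot}). For $j\ge1$ put
$$I_j=[\,s+2^{-j}(\tau-s),\ s+2^{1-j}(\tau-s)\,],$$
and let $t_j$ minimize $\mu$ on $I_j$. Any $t\le t'$ in $I_j$ satisfy $t'-t\le t-s$. So (\ref{two}) gives
$$2\mu(t)\ge\mu(t)+\mu(t_j)\ge c_*|t-t_j|^\alpha\qquad(t\in I_j).$$
Since $\alpha(p+1)<1$,
$$\int_s^\tau\mu^{-p-1}\le C\sum_{j\ge1}|I_j|^{1-\alpha(p+1)}\le C_2(\tau-s)^{1-\alpha(p+1)} .$$
Fix $s\in(0,t^*)$ with $t^*-s\le\delta_0$ and $C_2(t^*-s)^{1-\alpha(p+1)}\le1/2$. The continuous function $\tau\mapsto\int_s^\tau\mu^{-p-1}$ vanishes at $s$, and is at most $1/2$ whenever it is at most $1$. So (\ref{boot}) holds for all $\tau\in(s,t^*)$, and
\begin{equation}\label{int}
\int_0^{t^*}\|W(t)\|_\infty dt<+\infty .
\end{equation}

{\it Step 4. The quenching point and the rate.}
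By (\ref{int}), $f(y^*)\in L^1(0,t^*;L^\infty)$. Duhamel's formula shows that $y^*$ extends continuously to $[0,t^*]\times\overline\Omega$. Since $T(u^*)=t^*$, there is $x_0$ with $H(t^*,x_0)=0$. In the Dirichlet case $x_0\in\Omega$.

Let $z'\to(t^*,x_0)$ in (\ref{two}). For $(s+t^*)/2\le t<t^*$ we obtain
$$H(t,x)\ge c_*\min\{t^*-t+|x-x_0|^2,\ (t^*-s)/2\}^\alpha .$$
The domain is bounded, and $H$ has a positive lower bound at earlier times. This proves the first inequality in (\ref{rate}). The second follows from (\ref{conc}), since $\mu(t)\|\psi(t)\|_1\le\int_\Omega H(t)\psi(t)$.

{\it Step 5. The terminal value of the adjoint state.}
By (\ref{dom}) and (\ref{int}), every solution $\widetilde\psi$ of (\ref{adj}) satisfies
\begin{equation}\label{low}
\|\widetilde\psi(r)\|_1\le C\|\widetilde\psi(t)\|_1\qquad(r<t<t^*).
\end{equation}
So $\widetilde\psi\equiv0$ if $\|\widetilde\psi(t)\|_1\to0$.

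By (\ref{conc}) and (\ref{rate}), the mass of $\psi(t)$ outside any neighborhood of $x_0$ tends to zero. Take $\chi=1$ in the Neumann case. In the Dirichlet case take $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $x_0$. Then
$$\frac d{dt}\int_\Omega\psi\chi=-\int_\Omega\psi\,(\Delta\chi+W\chi),$$
and the right side is integrable up to $t^*$. Hence $\|\psi(t)\|_1$ has a limit $\kappa$, which is positive by (\ref{low}). Since $\psi\ge0$, it follows that $\psi(t)\to\kappa\delta_{x_0}$.\ \ \ \#

\begin{thebibliography}{99}

\bibitem{BL} E. N. Barron and W. Liu, Optimal control of the blowup time, SIAM J. Control Optim., 34 (1996), 102--123.

\bibitem{Dav} E. B. Davies, Heat Kernels and Spectral Theory, Cambridge University Press, 1989.

\bibitem{Ev} L. C. Evans, Adjoint and compensated compactness methods for Hamilton--Jacobi PDE, Arch. Ration. Mech. Anal., 197 (2010), 1053--1088.

\bibitem{Kaw} H. Kawarada, On solutions of initial-boundary problem for $u_t=u_{xx}+1/(1-u)$, Publ. Res. Inst. Math. Sci., 10 (1975), 729--736.

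\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, Linear and Quasilinear Equations of Parabolic Type, American Mathematical Society, 1968.

\bibitem{Lin} P. Lin, Quenching time optimal control for some ordinary differential equations, arXiv:1209.0784; J. Appl. Math., 2014, Article ID 127809.

\bibitem{LinWang} P. Lin and G. Wang, Blowup time optimal control for ordinary differential equations, SIAM J. Control Optim., 49 (2011), 73--105.

\bibitem{LW1} H. Lou and W. Wang, Optimal blowup time for controlled ordinary differential equations, ESAIM Control Optim. Calc. Var., 21 (2015), 815--834.

\bibitem{LW2} H. Lou and W. Wang, Optimal blowup/quenching time for controlled autonomous ordinary differential equations, Math. Control Relat. Fields, 5 (2015), 517--527.

\bibitem{LWX} H. Lou, J. Wen and Y. Xu, Time optimal control problems for some non-smooth systems, Math. Control Relat. Fields, 4 (2014), 289--314; arXiv:1309.5800.

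\bibitem{QS} P. Quittner and Ph. Souplet, Superlinear Parabolic Problems, 2nd ed., Birkh\"auser, 2019.

\bibitem{SV} H. Schneider and M. Vidyasagar, Cross-positive matrices, SIAM J. Numer. Anal., 7 (1970), 508--519.

\bibitem{Wei} H. F. Weinberger, Invariant sets for weakly coupled parabolic and elliptic systems, Rend. Mat., 8 (1975), 295--310.

\end{thebibliography}
\end{document}
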